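\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}

\def\A{{\mathcal{A}}}
\def\B{{\mathcal{B}}}
\def\C{{\mathcal{C}}}
\def\F{{\mathcal{F}}}
\def\G{{\mathcal{G}}}
\def\J{{\mathcal{J}}}
\def\cS{{\mathcal{S}}}
\def\T{{\mathcal{T}}}
\def\V{{\mathcal{V}}}
\def\Z{{\mathcal{Z}}}
\def\E{{\mathbb{E}}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\g{{\bf g}}
\def\f{{\bf f}}
\DeclareMathOperator{\tr}{tr}

\title{\bf An Alon--Boppana Bound for Third Order Tensors with a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral norm of a real $d_1\times d_2\times d_3$ tensor with $d_1\le d_2\le d_3$ is at least its Frobenius norm divided by $\sqrt{d_1d_2}$. We prove a larger lower bound for every tensor whose contraction with itself, arranged as a matrix, has fewer than $\delta d_1$ singular values above $\delta$ times the largest one, as $\delta\to0$. The bound is asymptotically attained by Gaussian tensors when $d_1=o(d_3)$ and $d_3=o(d_1d_2)$. For $n\times n\times n$ tensors it is $(2\sqrt2-o(1))/n$ times the Frobenius norm, which is within $1.5\%$ of the Gaussian value. When the three dimensions are comparable and one normalized polynomial invariant of degree eight is small, we also prove the dual upper bound for the nuclear norm. Both hypotheses are deterministic and can be checked by matrix computations.
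\end{abstract}

\section{Introduction}

Best rank-one approximation is governed by the spectral norm of a tensor, and convex tensor completion by the nuclear norm \cite{YZ16}. Both norms are NP-hard to compute \cite{FL18}, so one looks for bounds that need only matrices. Qi and Hu \cite{QH19} obtained such bounds by contracting a third order tensor with itself. They observed that their lower bounds for the spectral norm are often very accurate for small random tensors, and asked when these bounds are attained.

All tensors in this paper are real. For $\A\in\Re^{d_1\times d_2\times d_3}$ with $d_1\le d_2\le d_3$, the basic estimates are
\begin{equation}\label{basic}
\|\A\|\ge\frac{\|\A\|_F}{\sqrt{d_1d_2}},\qquad \|\A\|_*\le\sqrt{d_1d_2}\,\|\A\|_F.
\end{equation}
The minimum of $\|\A\|/\|\A\|_F$ is the best rank-one approximation ratio \cite{Qi11}. Equality in (\ref{basic}) is possible exactly in the formats that admit a Hurwitz composition formula \cite{LNSU18}. Random tensors show that (\ref{basic}) has the correct order \cite{KT22,LNSU18}; see \cite{PR26} for recent work on tensors with entries $\pm1$. However, the ratio of a large Gaussian $n\times n\times n$ tensor is about $2.87/n$ \cite{BS25,DM24}, while (\ref{basic}) gives only $1/n$.

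For graphs, the corresponding discrepancy is removed by the Alon--Boppana theorem \cite{Ni91}, which shows that no large regular graph has a second eigenvalue much below that of a random one. There are analogues for adjacency tensors of hypergraphs \cite{FW95,LM19}. Is there such a theorem for tensors with arbitrary real entries? The Hurwitz formulas show that some hypothesis is needed. We show that a weak spectral gap of the contraction is enough.

Let $A_1,\dots,A_{d_1}$ be the $d_2\times d_3$ slices of $\A$, and let $R^{(1)}=\sum_iA_i\otimes A_i$. Put
\begin{equation}\label{theta}
\theta:=\frac{2}{\sqrt{d_1d_2d_3}}\max\left\{\sum_{a=1}^3\sqrt{d_a\,p_a(1-p_a)}:\ p_a\ge0,\ p_1+p_2+p_3=1\right\}.
\end{equation}
For $n\times n\times n$ tensors, $\theta=2\sqrt2/n$. Our main result, Theorem \ref{tspec}, says that for every $\epsilon>0$ there is a $\delta>0$, independent of the format, such that
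$$\|\A\|\ge(1-\epsilon)\,\theta\,\|\A\|_F$$
whenever fewer than $\delta d_1$ singular values of $R^{(1)}$ exceed $\delta\|R^{(1)}\|$. Nothing else is assumed about the entries or the flattenings of $\A$.

In Section 2, we study $R^{(1)}$ and the sum of the fourth powers of its singular values. In Section 3, we show that this one invariant controls contractions of any fixed number of tensors, much as the number of 4-cycles controls the subgraph counts of a dense graph \cite{CGW89}. In Section 4, we use this to construct averages of rank-one tensors with prescribed values.

In Section 5, we prove that $\|\A\|_*\le(1+\epsilon)\|\A\|_F/\theta$ if the dimensions are comparable and the invariant is small enough. In Section 6, we prove the bound for the spectral norm in all formats. In Section 7, we show that this bound is asymptotically exact when $d_1=o(d_3)$ and $d_3=o(d_1d_2)$, and that for $n\times n\times n$ tensors neither bound can be improved by more than $1.5\%$. Section 8 says what remains open.

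Several ingredients come from the study of random tensors. For Gaussian tensors, the constant $2\sqrt2$ is the threshold energy of a spherical spin glass, which is reached by incremental algorithms \cite{HS23,Mo19,Su21}. Our coefficients in Section 4 are modeled on those algorithms. Expansions over trees were used for random matrices in \cite{BLM15,JP24}, and the graphs that survive in Section 3 are the melonic graphs of random tensor theory \cite{Gu14}. In those works, the other graphs are negligible because the input is random. Here the tensor is fixed. The argument in Section 6 for $d_1=o(d_2)$ is related to \cite{BBH23,Le99,Tr18}.

\section{The Contraction Matrices}

Suppose that $d_1\le d_2\le d_3$ and $\A=(a_{ijk})\in\Re^{d_1\times d_2\times d_3}$. The spectral norm $\|\A\|$ is the maximum of $\langle\A,\x\otimes\y\otimes\z\rangle$ over unit vectors. The nuclear norm $\|\A\|_*$ is its dual norm, and $\|\A\|_F^2=\langle\A,\A\rangle$. Thus
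\begin{equation}\label{dual}
\|\A\|_F^2\le\|\A\|\,\|\A\|_*.
\end{equation}
We use the same symbols for matrices, and write $\|\cdot\|_q$ for the Schatten $q$-norm.

The letters $a,b,c$ denote the three modes. Let $A_{(a)}$ be the $d_a\times d_bd_c$ flattening of $\A$, and $B^{(a)}=A_{(a)}A_{(a)}^\top$. For a $d_a\times d_a$ matrix $M$, the tensor $\A\times_aM$ has flattening $MA_{(a)}$. For a triple $W=(W_1,W_2,W_3)$, we write $W\cdot\A=\A\times_1W_1\times_2W_2\times_3W_3$.

Comparing the Frobenius and spectral norms of a combination of slices, we get
\begin{equation}\label{flat}
\|A_{(1)}\|\le\sqrt{d_2}\,\|\A\|,\qquad \|A_{(2)}\|,\ \|A_{(3)}\|\le\sqrt{d_1}\,\|\A\|.
\end{equation}
Splitting $\A$ into its fibers gives (\ref{basic}). In the same way, if some flattening of $\A$ has rank at most $r$, then
\begin{equation}\label{lowrank}
\|\A\|_*\le\sqrt{rd_3}\,\|\A\|_F.
\end{equation}
Taking $p=(0,\frac12,\frac12)$ in (\ref{theta}), and using $2\sqrt{p_a(1-p_a)}\le1$, we also have
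\begin{equation}\label{range}
\sqrt{d_2}+\sqrt{d_3}\le\theta\sqrt{d_1d_2d_3}\le\sqrt{d_1}+\sqrt{d_2}+\sqrt{d_3}.
\end{equation}
In particular, $\theta\le3/\sqrt{d_1d_2}$.

\begin{definition}
Let $A_1,\dots,A_{d_a}$ be the slices of $\A$ obtained by fixing its $a$th index. The $a$th contraction matrix of $\A$ is the sum of Kronecker products
$$R^{(a)}=R^{(a)}(\A):=\sum_{i=1}^{d_a}A_i\otimes A_i.$$
For $0<\delta<1$, we say that a nonzero tensor $\A$ has a $\delta$-gap if fewer than $\delta d_1$ singular values of $R^{(1)}$ exceed $\delta\|R^{(1)}\|$. The cube index of a nonzero tensor $\A$ is
$$\gamma(\A):=d_1^3\,\|R^{(1)}\|_4^4\,/\,\|\A\|_F^8.$$
\end{definition}

The entries of $R^{(a)}$ are those of the fourth order tensor $\T^{(a)}$ of \cite{QH19}, arranged differently from the symmetric unfolding used there. A $\delta$-gap implies $d_1>1/\delta$.

The matrix $R^{(1)}$ represents the map $\Phi(Y)=\sum_iA_iYA_i^\top$. Since $\langle X,\Phi(Y)\rangle=\sum_i\langle XA_i,A_iY\rangle$, we have
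\begin{equation}\label{Rnorm}
\frac{\|\A\|_F^2}{\sqrt{d_2d_3}}\le\|R^{(1)}\|\le\|A_{(2)}\|\,\|A_{(3)}\|,\qquad \|R^{(1)}\|_F=\|B^{(1)}\|_F.
\end{equation}
We will work with the two quantities
$$\|\A\|_\flat:=\max_a\|A_{(a)}\|,\qquad \|\A\|_\Box:=\left(\frac1{d_1}\|R^{(1)}\|_4^4\right)^{1/8}.$$

\begin{proposition}\label{pbox}
Let $\A,\cS\in\Re^{d_1\times d_2\times d_3}$ have slices $A_i$ and $S_i$ in a common mode.
\begin{enumerate}
\item[(a)] $\|R^{(1)}\|_4=\|R^{(2)}\|_4=\|R^{(3)}\|_4$.
\item[(b)] The Schatten $4$-norms of $\sum_iA_i\otimes S_i$ and $\sum_iA_i\otimes S_i^\top$ are at most $d_1^{1/4}\|\A\|_\Box\|\cS\|_\Box$.
\item[(c)] $\|\A+\cS\|_\Box\le\|\A\|_\Box+\|\cS\|_\Box$ and $\|\A\times_aM\|_\Box\le\|M\|\,\|\A\|_\Box$.
\item[(d)] $\|\A\|_\Box\le d_1^{-1/8}\|\A\|_F$.
\item[(e)] If $\A$ has a $\delta$-gap, then $\|\A\|_\Box^8\le2\delta\|\A\|_\flat^8$.
\end{enumerate}
\end{proposition}
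{\bf Proof} We have
\begin{equation}\label{cube}
\Big\|\sum_iA_i\otimes S_i\Big\|_4^4=\sum_{i,j,k,l}\tr\big(A_iA_j^\top A_kA_l^\top\big)\tr\big(S_iS_j^\top S_kS_l^\top\big).
\end{equation}
For $\cS=\A$, this is the contraction of eight copies of $\A$ placed at the vertices of a cube, with the edges in the $a$th direction carrying the $a$th index. This description is symmetric in the modes, which proves (a).

The Cauchy--Schwarz inequality in (\ref{cube}) proves (b), since transposing every $S_i$ only transposes $\sum_iS_i\otimes S_i$. Expanding $R^{(1)}(\A+\cS)$ into four terms and applying (b) gives the triangle inequality. For $b\ne a$, the matrix $R^{(b)}(\A\times_aM)$ is $R^{(b)}(\A)$ multiplied on one side by $M\otimes M$ or its transpose. With (a), this proves (c).

Part (d) follows from $\|R^{(1)}\|_4\le\|B^{(1)}\|_F\le\|\A\|_F^2$. If $\A$ has a $\delta$-gap, then by (\ref{Rnorm}),
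$$\|R^{(1)}\|_4^4\le\delta d_1\|R^{(1)}\|^4+\delta^2\|R^{(1)}\|^2\|B^{(1)}\|_F^2\le2\delta d_1\|\A\|_\flat^8.$$
This proves (e).
\qed

A Gaussian tensor is a tensor with independent standard normal entries. The next fact is known; the moment comparison in its proof follows Pisier \cite{Pi12}.

\begin{proposition}\label{pgauss}
Let $\G$ be Gaussian, and suppose that $d_3/(d_1d_2)\to0$. Then there are numbers $\delta\to0$ such that $\G$ has a $\delta$-gap with probability tending to one.
\end{proposition}
{\bf Proof} The matrix $\E R^{(1)}$ has rank one and norm $d_1\sqrt{d_2d_3}$. Let $G_i'$ be independent copies of the slices $G_i$. Jensen's inequality and the substitution $(G_i\pm G_i')/\sqrt2$ give
$$\E\|R^{(1)}-\E R^{(1)}\|\le\E\Big\|\sum_i(G_i\otimes G_i-G_i'\otimes G_i')\Big\|\le2\,\E\Big\|\sum_iG_i\otimes G_i'\Big\|.$$
Let $q=d_3$. By Wick's formula, the numbers $\E\tr(G_{i_1}G_{i_2}^\top\cdots G_{i_{2q}}^\top)$ lie between $0$ and $\beta:=\E\|G_1\|_{2q}^{2q}$. Their sum is $\E\|\sum_iG_i\|_{2q}^{2q}=d_1^q\beta$. The sum of their squares is $\E\|\sum_iG_i\otimes G_i'\|_{2q}^{2q}$, which is therefore at most $d_1^q\beta^2$.

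Since $\beta^{1/(2q)}=O(\sqrt{d_3})$, we get $\E\|R^{(1)}-\E R^{(1)}\|=O(\sqrt{d_1}\,d_3)=o(d_1\sqrt{d_2d_3})$. So the ratio of the second singular value of $R^{(1)}$ to the first tends to zero in probability. As $d_1\to\infty$, the conclusion follows.
\qed

In Sections 3--5, we fix $K\ge1$ and consider sequences of formats with
$$n:=d_1\to\infty,\qquad d_3\le Kn.$$
Tensors and matrices vary along the sequence, and we omit the sequence index.

\begin{definition}
A sequence of tensors $\cS$ is called tame if $\|\cS\|_\flat=O(1)$ and $\|\cS\|_\Box=o(1)$.
\end{definition}

By Proposition \ref{pbox}, tame sequences form a linear space. This space is closed under multiplication in any mode by matrices of bounded norm, and it contains every sequence of bounded Frobenius norm.

\section{Contractions along Graphs}

A {\it network} is a finite connected multigraph without loops, whose edges have colors $1,2,3$, with exactly one edge of each color at each vertex. Each vertex $v$ carries a tensor $\cS_v\in\Re^{d_1\times d_2\times d_3}$, and the edge of color $a$ at $v$ stands for its $a$th index.

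For a set $U$ of vertices, let $N(U)$ be the tensor obtained from $\bigotimes_{v\in U}\cS_v$ by contracting along all edges inside $U$. Its indices correspond to the edges leaving $U$. If $U$ is the whole vertex set, $N(U)$ is a number, called the value of the network.

Every edge lies on a cycle of two colors. Hence a network has no bridge and, being cubic, no cut vertex. The first lemma is a bound of the kind proved by Mingo and Speicher \cite{MS12} for graphs of matrices.

\begin{lemma}\label{lopen}
If $U$ is a nonempty, proper and connected set of vertices, then
$$\|N(U)\|_F\le\sqrt n\prod_{v\in U}\|\cS_v\|_\flat.$$
The value of the network is at most $n\prod_v\|\cS_v\|_\flat$ in absolute value.
\end{lemma}
{\bf Proof} For one vertex, the bound holds because the first flattening has $n$ rows. Let $|U|\ge2$. Call a vertex of $U$ a boundary vertex if it has an edge leaving $U$. There are at least two of them, since there is no cut vertex.

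Fix a boundary vertex $s$, and let $v$ be a boundary vertex farthest from $s$ within $U$. Every component of $U\setminus\{v\}$ contains a boundary vertex, as $v$ is not a cut vertex. In a component that does not contain $s$, such a vertex would be farther from $s$ than $v$. Thus $U\setminus\{v\}$ is connected.

The vertex $v$ is joined to $U\setminus\{v\}$ by one or two edges. So $N(U)$ arises from $N(U\setminus\{v\})$ by applying a flattening of $\cS_v$, or its transpose, to one or two indices. The first claim follows by induction. For the second, apply the Cauchy--Schwarz inequality to a vertex and its complement.
\qed

\begin{theorem}\label{tnet}
Consider a fixed colored graph as above, with at least four vertices, one of which is marked. Suppose that no two unmarked vertices are joined by more than one edge. If the unmarked vertices carry tame tensors, and the marked vertex carries a tensor with $\|\cdot\|_\flat=O(1)$, then the value of the network is $o(n)$.
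\end{theorem}
{\bf Proof} We first find adjacent unmarked vertices $u,v$ and a partition of the other vertices into sets $U,U'$ such that
\begin{quote}
$(*)$ the sets $U$, $U'$ and $U\cup U'$ are connected, and each of $u,v$ has exactly one edge to $U$ and one edge to $U'$.
\end{quote}

Suppose that some nonempty set of unmarked vertices has only two leaving edges, and let $\Omega$ be a minimal such set. As there is no bridge, $\Omega$ and its complement are connected, and the two edges have distinct ends $w,w'$ in $\Omega$. Let $H$ be the cubic graph obtained from the graph induced on $\Omega$ by adding a new edge $ww'$. It has at least four vertices, since $|\Omega|=2$ would give a double edge. If there is no such set, let $H$ be the whole graph.

In both cases $H$ is $3$-edge-connected. In the first case, a cut of $H$ with at most two edges has a side that does not contain both $w$ and $w'$, and this side contradicts the minimality of $\Omega$. In the second case, every cut has a side without the marked vertex. A $3$-edge-connected cubic graph with at least four vertices is simple and $3$-connected.

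Choose an edge $uv$ of $H$ that is not the new edge and has unmarked ends. By Menger's theorem, there are two further internally disjoint paths from $u$ to $v$. Since $H-\{u,v\}$ is connected, their interiors extend to a partition of its vertices into two connected sets $U,U'$. Then $(*)$ holds in $H$. In the first case, one of $w,w'$, say $w$, lies outside $\{u,v\}$, because $H$ is simple. Adding the complement of $\Omega$ to the part containing $w$ gives $(*)$ in the original graph.

Now regard $N(U)$ as a matrix whose rows correspond to the two edges to $u,v$, and whose columns correspond to the edges between $U$ and $U'$. Do the same for $N(U')$, and let $Q=N(U)N(U')^\top$. Lemma \ref{lopen} gives
$$\|Q\|_*\le\|N(U)\|_F\|N(U')\|_F=O(n),\qquad \|Q\|_F=\|N(U\cup U')\|_F=O(\sqrt n).$$
Hence $\|Q\|_{4/3}\le\|Q\|_*^{1/2}\|Q\|_F^{1/2}=O(n^{3/4})$.

The value of the network is $\langle Y,Q\rangle$, where $Y$ is $N(\{u,v\})$ with rows for the edges to $U$ and columns for the edges to $U'$. By $(*)$, $Y$ or $Y^\top$ is one of the two matrices in Proposition \ref{pbox}(b), formed from $\cS_u$ and $\cS_v$. So $\|Y\|_4=o(n^{1/4})$, and H\"older's inequality completes the proof.
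\qed

\section{Averages of Rank-One Tensors}

A {\it tree of color $a$} is either the leaf $\circ_a$, or a pair $[s,t]$ consisting of one tree of each of the other two colors. In the second case, $s$ and $t$ are the children of the root. A node with two leaves as its children is called a cherry.

Suppose that $\J_1,\J_2,\J_3$ are tame, and that the $a$th flattening $J_a$ of $\J_a$ satisfies
\begin{equation}\label{coiso}
J_aJ_a^\top=I.
\end{equation}
Let $\g_a\in\Re^{d_a}$ be independent standard Gaussian vectors. For a tree of color $a$, define a vector in $\Re^{d_a}$ by
$$\f_{\circ_a}=\g_a,\qquad \f_{[s,t]}=J_a(\f_s\otimes\f_t),$$
with the factors in the order of their colors. Let $\x_t$ be obtained from $\f_t$ by replacing every monomial in the Gaussian variables by the corresponding Wick product.

We use Wick's formula in the following form \cite[Chapter 3]{Ja97}. The expectation of a product of Wick products is the sum, over all pairings of the variables with no pair inside one factor, of the products of the covariances.

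\begin{lemma}\label{lmom}
Suppose that $\|\B\|_\flat=O(1)$, and that $M$ is a $d_a\times d_a$ matrix with $\|M\|=O(1)$. For fixed trees $t_1,t_2,t_3$ of colors $1,2,3$,
\begin{equation}\label{m3}
\E\langle\B,\x_{t_1}\otimes\x_{t_2}\otimes\x_{t_3}\rangle=\sum_{a=1}^3{\bf 1}\{t_a=[t_b,t_c]\}\,\langle\B,\J_a\rangle+o(n).
\end{equation}
For fixed trees $s,t$ of color $a$,
\begin{equation}\label{m2}
\E\langle\x_s,M\x_t\rangle={\bf 1}\{s=t\}\tr M+o(n),\qquad {\rm Var}\,\langle\x_s,M\x_t\rangle=O(n).
\end{equation}
\end{lemma}
{\bf Proof} Join the roots of $t_1,t_2,t_3$ to a marked vertex carrying $\B$, and put $\J_a$ at every internal node of color $a$. By Wick's formula, the left side of (\ref{m3}) is a sum over pairings of the leaves, in which paired leaves have the same color and lie in different trees. Replace each pair by an edge between the parents of its leaves. The contribution of the pairing is the value of the resulting network.

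If two unmarked vertices are joined by two edges, they are cherries of the same color in different trees. By (\ref{coiso}), we may delete their four leaves and pair the two nodes as new leaves, without changing the value. We repeat this as long as possible. The number of remaining vertices is even. If it is at least four, the value is $o(n)$ by Theorem \ref{tnet}.

If it is two, then one tree, of color $a$ say, has become a cherry and the other two have become leaves. The value is then $\langle\B,\J_a\rangle$. Reversing the deletions shows that this happens exactly when $t_a=[t_b,t_c]$ and each leaf of $t_b$ and $t_c$ is paired with its copy in $t_a$. This proves (\ref{m3}).

If $s$ and $t$ are leaves, (\ref{m2}) is immediate. Otherwise, we may assume that $s$ is not a leaf. Join the two roots, absorb $M$ into the tensor at the root of $s$, and mark that vertex. There are no pairings unless $s$ and $t$ have equally many leaves. In that case, the same deletions end with two vertices exactly when $s=t$ and each leaf is paired with its copy, and then the value is $\tr M$. All other pairings contribute $o(n)$.

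The variance is the sum over those pairings of two copies of this configuration that link the two copies. Each gives a connected network, whose value is $O(n)$ by Lemma \ref{lopen}.
\qed

We next choose the coefficients of the trees. Regard the trees of color $a$ as an orthonormal basis of an inner product space, and extend $[\cdot,\cdot]$ bilinearly. Then $\langle[u,v],[u',v']\rangle=\langle u,u'\rangle\langle v,v'\rangle$.

\begin{lemma}\label{lcoef}
Let $p$ be a probability vector in $\Re^3$ and $\eta>0$. There are unit vectors $u_1,u_2,u_3$, where $u_a$ is a finite combination of trees of color $a$, such that
$$\Big|\langle u_a,[u_b,u_c]\rangle-2\sqrt{p_a(1-p_a)}\Big|\le\eta,\qquad a=1,2,3.$$
\end{lemma}
{\bf Proof} By continuity, we may assume that all $p_a>0$. Fix $r>1$. Put $u_{a,-1}=0$ and $u_{a,0}=\circ_a$. For $l\ge0$, define
$$w_{a,l}=[u_{b,l},u_{c,l}]-[u_{b,l-1},u_{c,l-1}],\qquad
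u_{a,l+1}=u_{a,l}+\sqrt{r^{lp_a}(r^{p_a}-1)}\,\frac{w_{a,l}}{\|w_{a,l}\|}.$$
By induction, $w_{a,l}$ is a nonzero combination of trees of height exactly $l+1$, and $\|u_{a,l}\|^2=r^{lp_a}$. Moreover, $\|w_{a,0}\|=1$ and $\|w_{a,l}\|^2=r^{l(1-p_a)}(1-r^{p_a-1})$ for $l\ge1$. Since $[u_{b,L},u_{c,L}]=\sum_{l=0}^Lw_{a,l}$, we get
$$\langle u_{a,L},[u_{b,L},u_{c,L}]\rangle=\sqrt{r^{p_a}-1}+\sqrt{(r^{p_a}-1)(1-r^{p_a-1})}\sum_{l=1}^{L-1}r^{l/2}.$$
The product of the norms of the three vectors $u_{a,L}$ is $r^{L/2}$. After normalization, this inner product tends to
$$\frac{\sqrt{(r^{p_a}-1)(1-r^{p_a-1})}}{\sqrt r-1}$$
as $L\to\infty$. This tends to $2\sqrt{p_a(1-p_a)}$ as $r\to1$.
\qed

\begin{theorem}\label{tavg}
Suppose that $\C_1,\C_2,\C_3$ are tame, and that the $a$th flattening $C_a$ of $\C_a$ satisfies $\|C_a\|\le1$. Let $W_a$ be symmetric $d_a\times d_a$ matrices with $\|W_a\|=O(1)$ and $\tr W_a^2=d_a$. Then, for any sequence of probability vectors $p$,
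$$\Big\|W\cdot\sum_{a=1}^32\sqrt{p_a(1-p_a)}\,\C_a\Big\|_*\le(1+o(1))\sqrt{d_1d_2d_3}.$$
\end{theorem}
{\bf Proof} We first reduce to the case (\ref{coiso}). Fix $a$. Let $P$ be the orthogonal projection onto the row space of $C_a$, let $\G$ be Gaussian, and let $\F$ be the tensor with $a$th flattening $F=G_{(a)}(I-P)/n$.

By the standard bounds for the extreme singular values of Gaussian matrices, with probability tending to one we have $\|\G/n\|_\flat=O(1)$ and $FF^\top\succeq I/2$. Also, $\E\|\F-\G/n\|_F^2\le d_a^2/n^2\le K^2$. By Propositions \ref{pgauss} and \ref{pbox}, for large $n$ we may therefore fix realizations such that $\F$ is tame and $FF^\top\succeq I/2$.

Then $\V=\F\times_a(FF^\top)^{-1/2}$ is tame. The rows of its $a$th flattening are orthonormal, and orthogonal to the rows of $C_a$. Hence the two tensors
$$\J_a^\pm=\C_a\pm\V\times_a(I-C_aC_a^\top)^{1/2}$$
are tame and satisfy (\ref{coiso}). Their mean is $\C_a$. By the triangle inequality, we may assume that $\C_a=\J_a$ satisfies (\ref{coiso}).

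Passing to subsequences, we may also assume that $p$ converges. Fix $\eta>0$, apply Lemma \ref{lcoef} to the limit of $p$, and put
$$\alpha_a=\langle u_a,[u_b,u_c]\rangle,\qquad \y_a=W_a\sum_t\langle u_a,t\rangle\,\x_t.$$
By (\ref{m2}), $\|\y_a\|^2$ has mean $d_a+o(n)$ and variance $O(n)$. H\"older's inequality gives
$$\E\,\|\y_1\|\|\y_2\|\|\y_3\|\le\prod_a\big(\E\|\y_a\|^4\big)^{1/4}=(1+o(1))\sqrt{d_1d_2d_3}.$$

Let $\B$ be any sequence with $\|\B\|=1$. By (\ref{flat}), we may apply (\ref{m3}) to $W\cdot\B/\sqrt n$. This gives
$$\Big\langle\B,W\cdot\sum_a\alpha_a\J_a\Big\rangle=\E\langle\B,\y_1\otimes\y_2\otimes\y_3\rangle+o(n^{3/2})\le(1+o(1))\sqrt{d_1d_2d_3}.$$
By duality, the same bound holds for $\|W\cdot\sum_a\alpha_a\J_a\|_*$. By (\ref{basic}), $\|W\cdot\J_a\|_*=O(n^{3/2})$, with a constant independent of $\eta$. Letting $\eta\to0$ proves the theorem.
\qed

\section{Upper Bound for the Nuclear Norm}

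The flattenings of a tensor with a small cube index may have very uneven singular values. The weights $W_a$ in Theorem \ref{tavg} allow us to deal with this.

\begin{lemma}\label{lstep}
For every $\eta\in(0,1)$ there is a constant $\kappa\ge1$, depending only on $\eta$ and $K$, with the following property. If $\|\A\|_F^2=n$ and $\|\A\|_\Box=o(1)$, then there is a sequence $\Z$ with
$$\langle\A,\Z\rangle\ge(1-\eta)n,\quad \|\Z\|_*\le(1+o(1))\frac{\sqrt n}{\theta},\quad \|\Z\|_F\le\kappa\sqrt n,\quad \|\Z\|_\Box=o(1).$$
\end{lemma}
{\bf Proof} Let $\xi=\eta/(6K)$ and $\Lambda=9K/\xi^2$. Let $P_a$ be the projection onto the eigenvectors of $B^{(a)}$ with eigenvalues above $\Lambda$. Its rank is at most $n/\Lambda$. We split the sequence according to two cases.

{\it Case 1: $\|\A\times_aP_a\|_F^2\ge\xi^2n$ for some $a$.} Take $\Z=n(\A\times_aP_a)/\|\A\times_aP_a\|_F^2$. Then $\langle\A,\Z\rangle=n$, $\|\Z\|_F\le\sqrt n/\xi$ and $\|\Z\|_\Box=o(1)$. By (\ref{lowrank}),
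$$\|\Z\|_*\le\sqrt{\frac{Kn^2}{\Lambda}}\,\frac{\sqrt n}{\xi}=\frac{n^{3/2}}3\le\frac{\sqrt n}\theta.$$

{\it Case 2: $\|\A\times_aP_a\|_F^2<\xi^2n$ for all $a$.} Put
$$\A'=(I-P_1,I-P_2,I-P_3)\cdot\A,\qquad s=\|\A'\|_F^2.$$
Then $s\ge(1-3\xi^2)n\ge n/2$ and $\|\A'\|_\flat^2\le\Lambda$, so $\A'$ is tame. Define
$$W_a=\Big(\frac{d_a}{s}A'_{(a)}{A'_{(a)}}^{\!\top}\Big)^{1/2},\qquad \cS=W\cdot\A'.$$
Then $\tr W_a^2=d_a$ and $\|W_a\|^2\le2K\Lambda$. Since $W_aP_a=0$, we also have $\cS=W\cdot\A$. We claim that
\begin{equation}\label{jensen}
\|S_{(a)}\|_*\ge\sqrt{sd_a}.
\end{equation}

Choose orthonormal bases in which the matrices $A'_{(a)}{A'_{(a)}}^{\!\top}/s$ are diagonal, with diagonals $r^{(a)}$. The numbers $q_{ijk}=(a'_{ijk})^2/s$ form a probability distribution with marginals $r^{(1)},r^{(2)},r^{(3)}$. The rows of the matrix $\big(a'_{ijk}/(sr^{(1)}_i)^{1/2}\big)$, taken over the $i$ with $r^{(1)}_i>0$, are orthonormal. Taking its inner product with $S_{(1)}$ and using Jensen's inequality, we get
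$$\frac{\|S_{(1)}\|_*}{\sqrt{sd_1}}\ge\sum_{i,j,k}q_{ijk}\sqrt{d_2r^{(2)}_j\,d_3r^{(3)}_k}
\ge\exp\Big(\frac12\sum_{b=2,3}\sum_jr^{(b)}_j\log\big(d_br^{(b)}_j\big)\Big)\ge1.$$
The last step holds because relative entropy is nonnegative. The other two modes are treated in the same way. This proves (\ref{jensen}).

Let $\C_a=\cS\times_a(S_{(a)}S_{(a)}^\top+\xi^2I)^{-1/2}$. These tensors satisfy the hypotheses of Theorem \ref{tavg}. Since $\sigma^2/\sqrt{\sigma^2+\xi^2}\ge\sigma-\xi$ for $\sigma\ge0$, (\ref{jensen}) gives $\langle\cS,\C_a\rangle\ge\sqrt{sd_a}-\xi d_a$. Take a maximizer $p$ in (\ref{theta}) and put
$$\Z=\frac{\sqrt n}{\theta\sqrt{d_1d_2d_3}}\;W\cdot\sum_a2\sqrt{p_a(1-p_a)}\,\C_a.$$
The scalar factor is at most one by (\ref{range}). So $\Z$ is tame and $\|\Z\|_F\le3(2K\Lambda)^{3/2}\sqrt{Kn}$. Theorem \ref{tavg} gives the bound for $\|\Z\|_*$. Finally,
$$\langle\A,\Z\rangle\ge\sqrt{ns}-3K\xi n\ge(1-3\xi^2-3K\xi)n\ge(1-\eta)n.$$
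\qed

\begin{theorem}\label{tnuc}
For every $K\ge1$ and $\epsilon>0$ there is a $\delta>0$ such that every nonzero $\A\in\Re^{d_1\times d_2\times d_3}$ with $d_1\le d_2\le d_3\le Kd_1$ and $\gamma(\A)\le\delta$ satisfies
$$\|\A\|_*\le(1+\epsilon)\frac{\|\A\|_F}{\theta},\qquad \|\A\|\ge(1-\epsilon)\,\theta\,\|\A\|_F.$$
\end{theorem}
{\bf Proof} Let $\mu$ be the supremum of $\limsup\theta\|\A\|_*/\|\A\|_F$ over all sequences with $d_3\le Kd_1$ and $\gamma(\A)\to0$. By (\ref{basic}) and (\ref{range}), $\mu\le3$. By (\ref{dual}), it suffices to prove $\mu\le1$.

Take such a sequence. By (\ref{Rnorm}), $\gamma(\A)\ge1/(K^4n)$, so $n\to\infty$. Normalize $\|\A\|_F^2=n$. Then $\|\A\|_\Box^8=\gamma(\A)\to0$. Let $\eta,\kappa$ and $\Z$ be as in Lemma \ref{lstep}, and let $0<\tau\le1/(2\kappa)$. Then
$$\frac12\le\frac{\|\A-\tau\Z\|_F}{\sqrt n}\le1-\tau(1-\eta)+\frac{\tau^2\kappa^2}{2},\qquad \|\A-\tau\Z\|_\Box=o(1).$$
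So $\gamma(\A-\tau\Z)\to0$, and the definition of $\mu$ applies to $\A-\tau\Z$. Since $\|\A\|_*\le\tau\|\Z\|_*+\|\A-\tau\Z\|_*$, we obtain
$$\limsup\frac{\theta\|\A\|_*}{\|\A\|_F}\le\tau+\mu\Big(1-\tau(1-\eta)+\frac{\tau^2\kappa^2}2\Big).$$
The right side does not depend on the sequence. Taking the supremum gives $\mu(1-\eta-\tau\kappa^2/2)\le1$. Now let $\tau\to0$, and then $\eta\to0$.
\qed

{\bf Example 1} Take a Latin square of order $n$. Let $a_{ijk}$ be an arbitrary sign if the symbol $k$ stands in row $i$ and column $j$, and zero otherwise. All slices of $\A$ are orthogonal matrices. The slice bounds of \cite{QH19} and (\ref{basic}) give only $\|\A\|\ge1$. The upper bound of \cite{Hu15}, which is $\sqrt n\,\|A_{(1)}\|_*$, gives $\|\A\|_*\le n^2$.

By (\ref{cube}), $\|R^{(1)}\|_4^4$ is at most the number of pairs of $2\times2$ subarrays with the same symbols, repeated rows and columns being allowed. These are the octahedra, or cuboctahedra, by which Gowers and Long measure associativity \cite{GL20}. A group table has $n^5$ of them, and almost all Latin squares have $O(n^4)$ \cite{KSSS23}. Whenever there are $o(n^5)$, Theorem \ref{tnuc} gives
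$$\|\A\|\ge2\sqrt2-o(1),\qquad \|\A\|_*\le(1+o(1))\frac{n^2}{2\sqrt2}$$
for every choice of the signs.
\qed

\section{Lower Bound for the Spectral Norm}

We now allow arbitrary formats.

\begin{theorem}\label{tspec}
For every $\epsilon>0$ there is a $\delta>0$ such that, for all $d_1\le d_2\le d_3$, every $\A\in\Re^{d_1\times d_2\times d_3}$ with a $\delta$-gap satisfies
$$\|\A\|\ge(1-\epsilon)\,\theta\,\|\A\|_F.$$
\end{theorem}

When $d_1$ is much smaller than $d_2$, it is enough to combine the slices with random signs.

\begin{lemma}\label{lthin}
Consider a sequence of tensors with $\delta$-gaps, where $\delta\to0$. Suppose that $d_3=O(d_2)$ and $\|\A\|\le3\|\A\|_F/\sqrt{d_1d_2}$. Then
$$\|\A\|\ge(1-o(1))\frac{\sqrt{d_2}+\sqrt{d_3}}{\sqrt{d_1d_2d_3}}\,\|\A\|_F.$$
\end{lemma}
{\bf Proof} Write $n=d_1$ and $m=d_2$, and note that $n\to\infty$. Normalize $\|\A\|_F^2=m$, so that $\|\A\|\le3/\sqrt n$. For the slices $A_1,\dots,A_n$, put
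$$H_i=\begin{pmatrix}0&A_i\\A_i^\top&0\end{pmatrix},\qquad \Psi(Y)=\sum_iH_iYH_i.$$
By (\ref{flat}), for every matrix $F$,
\begin{equation}\label{Hi}
\|H_i\|\le\frac3{\sqrt n},\qquad \Big\|\sum_iH_i^2\Big\|\le9,\qquad \sum_i\langle F,H_i\rangle^2\le\frac{18m}n\|F\|_F^2.
\end{equation}
In particular, $\|\Psi(Y)\|_F\le9\|Y\|_F$. On block diagonal matrices, $\Psi$ acts by $(Y_2,Y_3)\mapsto(\Phi(Y_3),\Phi^*(Y_2))$. On this subspace it has at most $2\delta n$ singular values above $9\delta$.

We first show that, uniformly over symmetric matrices $U,V$ of bounded norm,
\begin{equation}\label{cross}
\sum_j\|\Psi(UH_jV)\|_F^2=O(\sqrt\delta\,m).
\end{equation}
Splitting $V$ into two parts, we may assume that it is block diagonal or block off-diagonal. Then $Y_{il}=VH_iH_lV$ is block diagonal. Expanding the traces gives
$$\sum_j\|\Psi(UH_jV)\|_F^2=\sum_{i,l}\langle\Psi(Y_{il}),\,UH_iH_lU\rangle.$$
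By (\ref{Hi}), $\sum_{i,l}\|H_iH_l\|_F^2=O(m)$. Also, for $\|F\|_F=1$,
$$\sum_{i,l}\langle F,Y_{il}\rangle^2=\sum_{l}\sum_i\langle VFVH_l,H_i\rangle^2\le\frac{18m}{n}\sum_l\|VFVH_l\|_F^2=O(m/n).$$
We apply this to the singular vectors of $\Psi$, among block diagonal matrices, with singular values above $9\delta$. It gives
$$\sum_{i,l}\|\Psi(Y_{il})\|_F^2\le2\delta n\cdot O(m/n)+O(\delta^2m)=O(\delta m).$$
Now (\ref{cross}) follows from the Cauchy--Schwarz inequality.

Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs. Fix $\eta\in(0,1)$, and put
$$\lambda=\sqrt n\,\|\A\|+\eta,\qquad G=\Big(\lambda I-\sum_i\zeta_iH_i\Big)^{-1},\qquad Z=\E G.$$
Since $\|\sum_i\zeta_iH_i\|\le\sqrt n\|\A\|\le3$, we have $I/7\preceq G\preceq I/\eta$. Reversing all signs has the same effect as conjugating by ${\rm diag}(I,-I)$. Hence $Z={\rm diag}(Z_2,Z_3)$.

Let $G^{(i)}$ be $G$ with the sign $\zeta_i$ reversed. By the resolvent identity and (\ref{Hi}),
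\begin{equation}\label{diff}
\tfrac12\zeta_i(G-G^{(i)})=GH_iG^{(i)}=GH_iG+O(1/n)
\end{equation}
in the spectral norm. The left side has expectation $\E[\zeta_iG]$. Therefore
$$\lambda Z-I=\sum_iH_i\,\E[\zeta_iG]=\E[\Psi(G)G]+O(n^{-1/2})$$
in the spectral norm. The Poincar\'e inequality on the discrete cube, with (\ref{diff}) and (\ref{cross}), gives
$$\E\|\Psi(G-Z)\|_F^2\le\frac14\sum_j\E\|\Psi(G-G^{(j)})\|_F^2=O(\sqrt\delta\,m)+O(m/n)=o(m).$$
So we may replace $\E[\Psi(G)G]$ by $\Psi(Z)Z$, at a cost of $o(\sqrt m)$ in the Frobenius norm. Multiplying by $Z^{-1}$, we obtain
\begin{equation}\label{dyson}
\|\lambda I-Z^{-1}-\Psi(Z)\|_F=o(\sqrt m).
\end{equation}

For $a=2,3$, let $D_a=B^{(a)}/m$. Then $\tr D_a=1$ and $\|D_a\|_F\le3/\sqrt m$. Taking the inner product of the matrix in (\ref{dyson}) with ${\rm diag}(D_2,D_3)$, we get
$$2\lambda=\big[\tr D_2Z_2^{-1}+\tr D_3\Phi^*(Z_2)\big]+\big[\tr D_3Z_3^{-1}+\tr D_2\Phi(Z_3)\big]+o(1).$$
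The first bracket equals
$$\begin{aligned}
\sum_i\Big(\frac1m\|Z_2^{-1/2}A_i\|_F^2+\|Z_2^{1/2}A_iD_3^{1/2}\|_F^2\Big)
&\ge\frac2{\sqrt m}\sum_i\langle A_i,A_iD_3^{1/2}\rangle\\
&=2\sqrt m\,\tr D_3^{3/2}\ \ge\ 2\sqrt{m/d_3}.
\end{aligned}$$
Similarly, the second bracket is at least $2\sqrt{m/d_2}$. Thus
$$\sqrt n\,\|\A\|\ge\sqrt{m/d_2}+\sqrt{m/d_3}-\eta-o(1).$$
Since $\eta$ is arbitrary, the lemma is proved.
\qed

{\bf Proof of Theorem \ref{tspec}} Suppose that the theorem fails for some $\epsilon$. Then there is a sequence of tensors with $\delta$-gaps, $\delta\to0$, such that
\begin{equation}\label{contra}
\|\A\|<(1-\epsilon)\,\theta\,\|\A\|_F\le\frac{3\|\A\|_F}{\sqrt{d_1d_2}}.
\end{equation}
After passing to a subsequence, one of three cases occurs.

If $d_3/d_2\to\infty$, then $\theta\sqrt{d_1d_2}\to1$ by (\ref{range}), and (\ref{contra}) contradicts (\ref{basic}).

If $d_3=O(d_2)$ and $d_1/d_2\to0$, then (\ref{contra}) contradicts Lemma \ref{lthin} and (\ref{range}).

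If $d_3=O(d_1)$, normalize $\|\A\|_F^2=d_1$. By (\ref{flat}) and (\ref{contra}), $\|\A\|_\flat\le3$. Proposition \ref{pbox}(e) gives $\gamma(\A)=\|\A\|_\Box^8\to0$. Then (\ref{contra}) contradicts Theorem \ref{tnuc}.
\qed

\section{Relation to Gaussian Tensors}

Let $E_0\approx1.657$ be the ground state energy of the spherical pure $3$-spin model. For a Gaussian $n\times n\times n$ tensor $\G$, we have $\|\G\|/\sqrt n\to\sqrt3E_0\approx2.870$ in probability. The upper bound, which is all we need, is due to Dartois and McKenna \cite{DM24}. For the matching lower bound, see Bates and Sohn \cite{BS25}.

\begin{theorem}\label{tsharp}
Let $\G$ be Gaussian and fix $\delta\in(0,1)$. The following statements hold with probability tending to one.
\begin{enumerate}
\item[(a)] If $d_1=o(d_3)$ and $d_3=o(d_1d_2)$, then $\G$ has a $\delta$-gap and $\|\G\|=(1+o(1))\,\theta\,\|\G\|_F$.
\item[(b)] If $d_1=d_2=d_3\to\infty$, then $\G$ has a $\delta$-gap, $\gamma(\G)\le\delta$, and
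$$\|\G\|\le1.015\,\theta\,\|\G\|_F,\qquad \|\G\|_*\ge\frac{\|\G\|_F}{1.015\,\theta}.$$
\end{enumerate}
\end{theorem}
{\bf Proof} The gaps are given by Proposition \ref{pgauss}. Also, $\|\G\|_F^2=(1+o(1))d_1d_2d_3$. The Sudakov--Fernique inequality gives $\E\|\G\|\le\sqrt{d_1}+\sqrt{d_2}+\sqrt{d_3}$. With Gaussian concentration and (\ref{range}), this proves the upper bound in (a). The lower bound is Theorem \ref{tspec}.

In (b), $\|\G/d_1\|_\flat=O(1)$, so $\gamma(\G)\to0$ by Proposition \ref{pbox}(e). The two inequalities follow from $\sqrt3E_0<1.015\cdot2\sqrt2$ and (\ref{dual}).
\qed

Thus, in the formats of (a), Gaussian tensors asymptotically minimize $\|\A\|/\|\A\|_F$ among all tensors with a $\delta$-gap, as $\delta\to0$. The gap cannot be omitted from this statement.

\medskip

{\bf Example 2} Let $d_2=d_3=2^{d_1}$ and $d_1\to\infty$. By the Hurwitz--Radon theorem, there are matrices $A_1,\dots,A_{d_1}$ such that $\sum_ix_iA_i$ is orthogonal for every unit vector $\x$; see \cite{LNSU18}. The tensor with these slices has $\|\A\|/\|\A\|_F=1/\sqrt{d_1d_2}\le\theta/2$.
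\qed

\section{Final Remarks}

We have not determined the asymptotic best rank-one approximation ratio of all $n\times n\times n$ tensors. By Theorem \ref{tspec}, any such tensor with ratio below $(2\sqrt2-\epsilon)/n$ has at least $\delta n$ singular values above $\delta$ times the largest, in each of its three contraction matrices. The diagonal unit tensor and the matrix multiplication tensor have this property, and both have $\gamma=1$. But their ratios, $n^{-1/2}$ and $n^{-3/4}$, are far too large. We do not know whether the gap hypothesis can be dropped for large cubic formats. Even with the hypothesis, the exact constant between $2\sqrt2$ and $\sqrt3E_0$ remains open.

Our results are asymptotic, and we have not estimated $\delta$ in terms of $\epsilon$. The vectors in Theorem \ref{tavg} are polynomials of bounded degree in Gaussian variables, so they can be sampled in polynomial time. It would be useful to know how well small trees perform in computing rank-one decompositions.

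\end{document}
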